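# A Short Proof of Universal Safety for Alternating Brake and Swerve Manoeuvres

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Iaco, Smith and Czarnecki gave a following distance that protects a whole line of vehicles when each answers a brake with a swerve and a swerve with a brake. We give a short, self-contained proof of their theorem. The setting is theirs: a straight road, an empty adjacent lane, bounded reaction times, constant-speed swerves followed by braking, and distances evaluated for the swerves that are driven. An ordering argument replaces their induction, and treating a brake as a swerve of zero duration merges two of the four two-vehicle estimates. Up to misprints, our distances equal theirs under the timing assumptions of their derivation. Ours remain sufficient without those timing assumptions.

## I. Introduction

A safe following distance turns a claim about the future, that no collision will occur, into a condition on present positions and speeds. In Responsibility-Sensitive Safety (RSS) [2], the distance leaves room to brake, so it grows quadratically with speed. De Iaco, Smith and Czarnecki [1] showed that fast vehicles can follow more closely if they may also swerve. Their main result [1, Theorem 5] is that nobody collides if every vehicle maintains a distance computed from its own speed and those of the two vehicles ahead.

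The difficulty is that swerving vehicles overtake braking ones, so the line does not keep its order. The proof in [1] uses the RSS braking lemma, four preliminary theorems, and an induction along the line with four cases for the vehicle two places ahead.

This paper uses the order that does survive. Since the responses alternate, the line splits into two interleaved queues, one braking and one swerving. Each queue keeps its order, and a swerving vehicle stays between its two braking neighbours until it has left their lane. These facts separate every pair of vehicles.

### A. Contributions

We prove the universal safety theorem for any number of vehicles with unequal speeds, under the assumptions of Section III. These include the worst-case reaction model of [1]. No earlier safety result is used, and there are two simplifications.

First, the ordering argument replaces the induction and its cases. It also covers vehicles three or more places apart, which the induction step of [1] does not discuss.

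Second, one estimate proves both the RSS braking lemma and the swerve-behind-swerve theorem [1, Theorem 4]. The latter is proved in [1] by assuming an order for five switching times. We instead cap one duration in the formula, which changes nothing when that order holds. Section V shows that the theorem fails if both the assumption and the cap are omitted.

### B. Related Work

The distances and the response rule are due to [1], and all comparisons and equation numbers refer to that text. It has conference and journal versions [3], [4], whose proofs we have not examined. We know of no independent proof.

Our estimates for a pair performing different manoeuvres are the monotone-gap arguments of [1] in integral form. The observation that a relative speed changes sign at most once comes from [2, Lemma 2]; see also [5]. Bounding profiles appear in [6] and [7]. Transitivity is used for the cars in one lane in [8], and in two cases of the induction in [1]. Here it is applied to two queues that pass each other.

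## II. Preliminaries

### A. Responsibility-Sensitive Safety (RSS)

The reaction time is $\rho\ge0$ and the largest forward acceleration is $a\ge0$. To *brake* is to decelerate along the lane, at a rate between $a_{\min}$ and $a_{\max}$, and then remain at rest. Here $0<a_{\min}\le a_{\max}$. In [1], the constants $a,a_{\min},a_{\max}$ are called $a_{\max,\text{accel}},a_{\min,\text{brake}},a_{\max,\text{brake}}$.

The RSS lateral safe distance is $d_{\text{lat}}>0$, and its value plays no role below. We write $[z]_+=\max(z,0)$.

### B. Vehicle Models

A vehicle's centre of mass is $(x,y)$, with $x$ along the road and $y$ to the left. Gaps are measured between centres of mass. When aligned with the road, the chassis extends $d_f$ forward, $d_r$ backward and $b_l$ to the left.

A *swerve* takes a vehicle from the centre line $y=0$ into the adjacent lane, starting and ending aligned with the road. We use only the following properties.

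1. It lasts a time $T$, at a constant speed $w>0$, with heading at most $\psi\le\pi/2$ in absolute value. Thus $w\cos\psi\le\dot x\le w$.
2. The chassis reaches at most $d'\ge d_f$ ahead of the centre of mass, $\bar d\ge d_r$ behind it, and $b'$ to its right.
3. At time $t_c\le T$ into the swerve, having advanced $x_c$, the vehicle reaches $y_c=b'+b_l+d_{\text{lat}}$. From then on $y\ge y_c$, and we call the vehicle *clear*.

The kinematic bicycle swerve of [1], two circular arcs driven at constant speed, has these properties. They are the definitions of its data together with Assumptions 2 and 3 of [1]. The trigonometric formulas there serve only to evaluate the data.

For a vehicle that brakes without swerving, put $T=0$, $\psi=0$, $d'=d_f$ and $\bar d=d_r$.

**Definition II.1.** The *span* of a vehicle is $[x-d_r,\,x+d_f]$ up to the start of its manoeuvre and $[x-\bar d,\,x+d']$ afterwards. One vehicle is *behind* another if its span ends at or before the point where the other's begins.

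The span covers the longitudinal extent of the chassis, and "behind" is transitive. As in [1], a gap of exactly zero is not a collision.

**Definition II.2.** Two vehicles are *safe* from each other if one is behind the other, or if their chassis are at least $d_{\text{lat}}$ apart laterally. *Universal safety* means that every pair is safe at every time.

## III. Problem Formulation

Vehicles $1,\dots,n$, numbered from the front, drive on a straight road beside an empty lane. Time runs over $t\ge0$, and vehicle $i$ starts a manoeuvre at time $\tau_i\geq0$. The proof has two parts.

**Subproblem 1.** For each combination of manoeuvres, show that the corresponding distance keeps one vehicle behind another for as long as they are in each other's way.

**Subproblem 2.** Deduce universal safety when each vehicle takes account only of the two vehicles ahead.

Sections IV-A and IV-B solve these under the following assumptions.

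1. Until $\tau_i$, vehicle $i$ follows the centre line with nonnegative speed and acceleration at most $a$. It then either brakes, or swerves and brakes at the end of the swerve. We call it a *braking* or a *swerving* vehicle accordingly.
2. Vehicle 1 chooses either manoeuvre. Each vehicle $i\ge2$ performs the opposite of the manoeuvre of vehicle $i-1$, with $\tau_{i-1}\le\tau_i\le\tau_{i-1}+\rho$. If it is to swerve, it does not slow down during $[\tau_{i-1},\tau_i]$.
3. When the front vehicle of a pair starts its manoeuvre, the distance for the manoeuvres of that pair is evaluated with the data of the swerves actually driven.

The response rule is the one prescribed in the proof of [1, Theorem 5], and braking after a swerve comes from [1, Section IV-D]. In [1], each reaction runs for its full length at acceleration $a$. The entry speeds of the swerves are then determined by the current speeds, so Assumption 3 holds automatically.

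We also allow shorter and gentler reactions, subject to Assumption 3. Neither [1] nor this paper proves that data computed for one swerve cover a different one.

## IV. Proving the Longitudinal Safe Distances

### A. Two Vehicles

Consider a rear vehicle and a front vehicle, not necessarily consecutive, with speeds $v_r$ and $v_f$. Their swerve durations and heading bounds are $T_r,\psi_r$ and $T_f,\psi_f$. For a delay $\sigma\ge0$, set

$$
V=v_r+a\sigma,\qquad P=v_r\sigma+\tfrac12a\sigma^2,\qquad e=d'+\bar d,
$$

where $d'$ belongs to the rear vehicle and $\bar d$ to the front one. The speed profile that accelerates for time $\sigma$, holds its speed for time $h$, and then brakes gently is

$$
U_h(t)=\begin{cases}v_r+at,&t\le\sigma,\\ \bigl[V-a_{\min}[t-\sigma-h]_+\bigr]_+,&t\ge\sigma.\end{cases}
$$

The four distances take the arguments $(v_r,v_f,\sigma)$. The first subscript names the rear vehicle's manoeuvre, and the second names the front vehicle's.

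For equal manoeuvres, put $k=\min(T_f,\sigma+T_r)$. Both $d_{b,b}$ and $d_{s,s}$ are given by

$$
\Bigl[P+VT_r+\frac{V^2}{2a_{\min}}-uk-\frac{u^2}{2a_{\max}}\Bigr]_++e. \tag{1}
$$

For $d_{b,b}$ we have $T_r=k=0$ and take $u=v_f$. For $d_{s,s}$ we take $u=\min(v_f\cos\psi_f,\,v_r)$.

For different manoeuvres, $t_c$ and $x_c$ belong to the swerving vehicle, and

$$
d_{b,s}=\Bigl[\int_0^{t_c}(U_0-u)\,dt\Bigr]_++e,\qquad u=\min\Bigl(v_f\cos\psi_f,\ \min_{[0,t_c]}U_0\Bigr), \tag{2}
$$

$$
d_{s,b}=\Bigl[P+x_c-u(\sigma+t_c)+\tfrac12a_{\max}(\sigma+t_c)^2\Bigr]_++e,\qquad u=\min(v_f,\,v_r\cos\psi_r). \tag{3}
$$

**Theorem 1.** *Let two vehicles satisfy Assumptions 1 and 3, with starting times $\tau_f\le\tau_r\le\tau_f+\sigma$. If only the rear vehicle swerves, suppose that it does not slow down during $[\tau_f,\tau_r]$. Suppose that for $t\le\tau_f$ the gap $x_f-x_r$ is at least the distance in (1)–(3) for their manoeuvres.*

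*Then the rear vehicle stays behind the front one at all times if the manoeuvres are equal, and until the swerving vehicle is clear if they differ.*

*Proof.* Every distance is at least $d_f+d_r$, which settles the times up to $\tau_f$. Shift time so that $\tau_f=0$, write $\tau=\tau_r\le\sigma$, and let $v_r,v_f$ be the speeds at time $0$. The relevant distance has the form $[D]_++e$. It therefore suffices to show that the gap lost,

$$
\Delta(t)=\int_0^t(\dot x_r-\dot x_f),
$$

is at most $[D]_+$ for the times in question.

*Equal manoeuvres.* Put $U=U_{T_r}$ and $L(t)=\bigl[u-a_{\max}[t-k]_+\bigr]_+$, so that $D=\int_0^\infty(U-L)$. The rear vehicle stops accelerating by time $\sigma$ and starts braking by time $\sigma+T_r$, so $\dot x_r\le U$. The front vehicle has $\dot x_f\ge v_f\cos\psi_f\ge u$ until time $T_f\ge k$, and then slows from $v_f$ at rate at most $a_{\max}$. Hence $\dot x_f\ge L$.

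On $[0,k]$, $L$ is constant and $U$ is nondecreasing, because $k\le\sigma+T_r$. After that, $L$ falls at rate $a_{\max}$ until it vanishes, and $U$ never falls faster. So $U-L$ is nondecreasing while $L>0$, and it is nonnegative once $L=0$. Its sign can therefore change only from negative to positive. Its integral over $[0,t]$ is thus largest at $t=0$ or $t=\infty$, which gives $\Delta(t)\le[D]_+$.

*Braking for a swerving vehicle.* On $[0,t_c]$ we have $\dot x_r-\dot x_f\le U_0-u$, and the right side is nonnegative by the choice of $u$. Hence $\Delta(t)\le\int_0^{t_c}(U_0-u)=D$ for $t\le t_c$.

*Swerving for a braking vehicle.* We have $\dot x_r-\dot x_f\le\dot x_r-u+a_{\max}t$. The right side is nonnegative until the clearance time $\tau+t_c$, because $\dot x_r\ge v_r\cos\psi_r\ge u$ up to then. Integrating it over $[0,\tau+t_c]$ gives, for every $t$ in this interval,

$$
\Delta(t)\le(v_r-u)\tau+\tfrac12a\tau^2+x_c-ut_c+\tfrac12a_{\max}(\tau+t_c)^2.
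$$

This bound is nondecreasing in $\tau$, since $u\le v_r$, and it equals $D$ at $\tau=\sigma$. ∎

### B. Universal Following Distance

Let $v_i$ be the current speed of vehicle $i$, and put $c_i=d_{s,b}(v_i,v_{i-1},\rho)$. The universal following distance is

$$
\hat d_i=\max\bigl\{\,c_i,\ \ d_{b,s}(v_i,v_{i-1},\rho),\ \ d_{s,s}(v_i,v_{i-2},2\rho)-c_{i-1},\ \ d_{b,b}(v_i,v_{i-2},2\rho)-c_{i-1}\bigr\}, \tag{4}
$$

with the last two entries omitted for $i=2$. Vehicle $i$ *maintains* this distance if $x_{i-1}-x_i\ge\hat d_i$ until the vehicle ahead starts its manoeuvre, that is, for $t\le\tau_{i-1}$.

**Theorem 2.** *Under Assumptions 1–3, if every vehicle $i\ge2$ maintains the distance (4), then universal safety holds. In particular, no collision occurs.*

*Proof.* Let $i\ge3$. For $t\le\tau_{i-2}$, adding $x_{i-1}-x_i\ge\hat d_i$ and $x_{i-2}-x_{i-1}\ge c_{i-1}$ gives

$$
x_{i-2}-x_i\ge\max\{d_{s,s}(v_i,v_{i-2},2\rho),\ d_{b,b}(v_i,v_{i-2},2\rho)\}. \tag{5}
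$$

Vehicles $i-2$ and $i$ perform the same manoeuvre, and $0\le\tau_i-\tau_{i-2}\le2\rho$. By Theorem 1, vehicle $i$ is always behind vehicle $i-2$. By transitivity, the braking vehicles keep their order at all times, and so do the swerving vehicles.

It remains to compare a swerving vehicle $i$ with the braking vehicles. Its neighbours $i-1$ and $i+1$, where they exist, both brake. By the first two entries of (4) and Theorem 1, vehicle $i$ stays between them until it is clear. Up to that time it is therefore behind every braking vehicle of smaller index, and every braking vehicle of larger index is behind it. Once it is clear, its chassis lies in $y\ge y_c-b'=b_l+d_{\text{lat}}$, while every braking chassis lies in $y\le b_l$. ∎

The last two entries of (4) were used only to obtain (5). The proof therefore also covers the sharper rule [1, (44)], in which $c_{i-1}$ is replaced by the measured gap $x_{i-2}-x_{i-1}$.

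## V. Validation Against the Original Statement

The proof is complete. This section checks that Theorem 2 contains [1, Theorem 5] and explains the differences in formulation.

### A. The Formulas

- Equation (4) is [1, (43)]. That equation lists $d_{b,s}$ twice, and its proof shows that one entry is meant to be $d_{s,b}$.
- Our $d_{b,b}$ is the RSS distance [2, Lemma 2], with $d_f+d_r$ added to measure between centres. Equation [1, (4)] prints the larger numerator $(v_r+V)^2$ in place of $V^2$.
- Equation (3) is [1, (28)–(30)], with the undefined $d$ read as $d_r$. One case of $x_c$, in [1, (26)], includes an additional $d'$ that we do not need.
- Equation (2) is [1, (31)–(36)] when $t_c\ge\sigma$, as the derivation there presupposes. For $t_c<\sigma$, the integral in (2) must replace the closed form.
- Our $d_{s,s}$ is [1, (42)] when $T_f\le\sigma+T_r$, which is one of the inequalities assumed in the proof of [1, Theorem 4]. It is then also [1, (37)], where $t_1$ denotes the completion time $\sigma+T_r$. The positive part in (1) is redundant here, because $u\le v_r$, $k\le\sigma+T_r$ and $a_{\min}\le a_{\max}$.

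Larger values of the distances still give (5) and the bounds between neighbours, provided the same $c_i$ is used throughout (4). Theorem 2 therefore also covers the larger printed values of $d_{b,b}$ and $d_{s,b}$.

### B. The Timing Assumption

If $k$ is replaced by $T_f$ and no timing assumption is made, universal safety can fail. The following example uses extreme parameters, and shows only that a general statement needs the assumption or the cap.

For lane width $\alpha$, the swerve of [1] at speed $w$ has radius $R=\max(R_0,w^2/a^{\text{lat}}_{\min})$. Here $R_0$ is set by the steering limit and $a^{\text{lat}}_{\min}$ bounds the lateral acceleration. For large $R$, its length is $S\sim2\sqrt{\alpha R}$ and $\psi=O(R^{-1/2})$. Thus, as $R_0\to\infty$, both its longitudinal advance and $S\cos\psi$ equal $S+o(1)$, and $e=d_f+d_r+o(1)$, uniformly in the speeds.

Take $\rho=0$ and three vehicles with speeds $\varepsilon$, $1$ and $v$, spaced exactly by the uncapped rule. Vehicle 1 swerves from $x=0$ at time $0$. Choose $R_0$ large, then $v$ large, then $\varepsilon$ small.

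Large $R_0$ gives $\hat d_2=c_2$, because $c_2$ grows without bound while $d_{b,s}\le1/(2a_{\min})+e$. Large $v$ makes the $d_{s,s}$ entry of $\hat d_3$ the largest. Indeed, it is quadratic in $v$, the first two entries are $O(v)$, and $d_{s,s}-d_{b,b}\to\infty$. If $S_i$ is the length of the swerve of vehicle $i$, then

$$
x_3(0)=-\Bigl(S_3+\frac{v^2}{2a_{\min}}-S_1\cos\psi_1+e\Bigr)+O(\varepsilon^2).
$$

After swerving and braking at $a_{\min}$, vehicle 3 stops at $y=\alpha$ and

$$
x=S_1-d_f-d_r+o(1)+O(\varepsilon^2),
$$

at a time independent of $\varepsilon$. For small $\varepsilon$, vehicle 1 reaches this value of $x$ later. It is then about one vehicle length from the end of its swerve, so its lateral position is $\alpha+o(1)$. The two vehicles collide.

### C. Blocks

In [1], the road is first cut into blocks that are taken to be far enough apart to be treated in isolation. Theorem 2 applies to each such block. It also applies to an uncut line, since it places no upper bound on the gaps.

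Isolation is a hypothesis, and a large gap ahead of a block's leader does not alone imply it. Place a stopped vehicle any fixed distance ahead of a leader that swerves. Let the leader's follower have speed $v$ and keep only the first two entries of (4), which are $O(v)$. Braking at $a_{\min}$ takes it a distance $v^2/(2a_{\min})$, so for large $v$ it hits the stopped vehicle. Imposing (4) along the whole line excludes this.

## VI. Conclusions

Under the alternating response rule and the other assumptions of Section III, universal safety follows from three short estimates and the transitivity of "behind". The proof does not use the circular shape of the swerve, so it holds for any constant-speed lane change with the properties of Section II-B.

It remains to determine when distances computed for the fastest possible entry speed also cover the tighter swerve of a slower vehicle. Such a result would remove Assumption 3.

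## References

[1] R. De Iaco, S. L. Smith and K. Czarnecki, "Universally safe swerve manoeuvres for autonomous driving," arXiv:2001.11159, 2020.

[2] S. Shalev-Shwartz, S. Shammah and A. Shashua, "On a formal model of safe and scalable self-driving cars," arXiv:1708.06374, 2017.

[3] R. De Iaco, S. L. Smith and K. Czarnecki, "Safe swerve maneuvers for autonomous driving," *IEEE Intelligent Vehicles Symposium*, 2020, pp. 1941–1948.

[4] R. De Iaco, S. L. Smith and K. Czarnecki, "Universally safe swerve maneuvers for autonomous driving," *IEEE Open Journal of Intelligent Transportation Systems*, 2021.

[5] I. Hasuo, "Responsibility-sensitive safety: an introduction with an eye to logical foundations and formalization," arXiv:2206.03418, 2022.

[6] S. Shalev-Shwartz, S. Shammah and A. Shashua, "Vision Zero: on a provable method for eliminating roadway accidents without compromising traffic throughput," arXiv:1901.05022, 2019.

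[7] G. Sidorenko, A. Fedorov, J. Thunberg and A. Vinel, "Towards a complete safety framework for longitudinal driving," *IEEE Transactions on Intelligent Vehicles*, vol. 7, no. 4, 2022.

[8] S. M. Loos, A. Platzer and L. Nistor, "Adaptive cruise control: hybrid, distributed, and now formally verified," *International Symposium on Formal Methods*, 2011.
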